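\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[a4paper,total={6.7in,9in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cK}{\mathcal K}\newcommand{\cT}{\mathcal T}\newcommand{\cG}{\mathcal G}
\newcommand{\ind}[1]{\mathbb I\{#1\}}\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bO}{\mathbf O}\newcommand{\bQ}{\mathbf Q}\newcommand{\bS}{\mathbf S}
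\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}\newcommand{\bff}{\mathbf f}\newcommand{\bj}{\mathbf j}
\newcommand{\br}{\mathbf r}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\one}{\mathbf 1}\newcommand{\zero}{\mathbf 0}

\begin{document}

\title[Sharp moment conditions for the KOO statistics]{Sharp Moment Conditions for the KOO Statistics\\ in Large-dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Knock-one-out (KOO) statistics provide a scalable way to select predictors when the numbers of responses and predictors are comparable to the sample size. Bai, Choi, Fujikoshi and Hu derived their uniform almost sure limits and their central limit theorem under a finite fourth moment. They conjectured that a second moment suffices for delocalized designs. In this paper, the first-order behavior of all the KOO statistics is determined under a second moment alone, for every design and every signal. It involves an explicit correction due to the large errors. The correction vanishes for delocalized designs and signals if the design is stable under deletion of observations, but the conjecture is false in general. We find the exact moment required at each polynomial rate of delocalization. We also prove a joint central limit theorem for true and spurious variables, allowing skewed errors, under the tail condition $x^3\P(|e|>x)\to0$. This condition is shown to be necessary even for maximally delocalized designs.
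\end{abstract}
\maketitle

\section{Introduction}
Multivariate linear regression relates $p$ responses to $k$ predictors, observed on $n$ units, through the model
\begin{equation}\label{model}
\bY=\bX\bm\Theta+\bE\bm\Sigma^{1/2}.
\end{equation}
Here $\bX=(\bx_1,\dots,\bx_k)$ is the $n\times k$ design, $\bm\Theta=(\bm\theta_1,\dots,\bm\theta_k)'$ holds the coefficients, $\bE=(\be_1,\dots,\be_p)=(e_{il})$ is the $n\times p$ matrix of standardized errors, and $\bm\Sigma$ is a covariance matrix. Variable selection asks for the set $\bj_*=\{j:\bm\theta_j\ne\zero\}$. The KOO approach avoids a search over all subsets. It deletes each predictor in turn, and retains those whose deletion causes a large loss of fit $\cK_j$.

The idea is due to \citet{NBK}. It was developed in high dimensions by \citet{BFH}, \citet{OY} and \citet{SYF}, among others. Our starting point is \citet{BCFH}, abbreviated BCFH below and cited with the numbering of its arXiv version. For $p$ and $k$ proportional to $n$ and errors with a finite fourth moment, BCFH obtained the almost sure limits of the $\cK_j$ uniformly in $j$ (their Theorem 2.1) and a central limit theorem (CLT) for spurious variables (Theorem 2.2). They also gave a CLT for one true variable when the errors have no skewness (Theorem 2.4). On the basis of simulations with $t_3$ errors, they conjectured in their Section 4 that a second moment is enough when the normalized residual vectors of the predictors have uniformly small entries.

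The closest results without a fourth moment concern Hotelling's $T^2$, which is the case $k=1$, $\bX=\one$, $\bm\Theta=\bO$. Its CLT was proved by \citet{PZ} under a fourth moment. \citet{LPZ} extended it to symmetric errors in the domain of attraction of the normal law, and to general errors with $x^{5/2}\P(|e|>x)\to0$. For sample correlation matrices, \citet{LPXZ} showed that $x^3\P(|e|>x)\to0$ is the condition for the CLT of linear spectral statistics. These results do not treat a growing number of predictors, uniformity in $j$, or true variables.

The contributions of this paper are as follows. (1) We extend the uniform limit theorem of BCFH to errors with only a second moment, with no further condition on the design or the signal. The limit acquires a correction, which disappears under a fourth moment. (2) We find the exact trade-off between moments and delocalization under which the uncorrected limit persists. This disproves the conjecture, although its first-order part is proved for a large class of designs. (3) We prove a joint CLT for true and spurious variables under $x^3\P(|e|>x)\to0$, identify the bias caused by skewness, and show that this tail condition is necessary. With many predictors the critical exponent is therefore $3$ rather than $5/2$, and symmetry does not lower it.

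Section \ref{s:main} states the theorems, and Section \ref{s:sel} applies them to variable selection. Section \ref{s:normal} contains the one calculation that is needed under normality. The proofs for general errors, followed by the quoted lemmas, are in the Appendix.

\section{KOO statistics}\label{s:main}
\subsection{Notation and preliminaries}
Let $\bQ$ be the projection onto the orthogonal complement of the columns of $\bX$, and let $\bQ_j$ be the same projection with $\bx_j$ omitted. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_s$ is the $\ell_s$ norm of a vector. The letter $C$ denotes a constant which may change from line to line. Put
\[
N=n-k,\quad \kappa_n=\frac p{N-p},\quad \ba_j=\frac{\bQ_j\bx_j}{\|\bQ_j\bx_j\|},\quad
\bb_j=\|\bQ_j\bx_j\|\,\bm\Sigma^{-1/2}\bm\theta_j,\quad \delta_j=\frac{\|\bb_j\|^2}p .
\]
Then $\bQ\ba_j=\zero$ and $\bQ_j=\bQ+\ba_j\ba_j'$. Variable $j$ is spurious if $\bb_j=\zero$ and true otherwise. The KOO statistic is
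\[
\cK_j=\tr\{(\bY'\bQ\bY)^{-1}\bY'\bQ_j\bY\}-p=(\bE'\ba_j+\bb_j)'(\bE'\bQ\bE)^{-1}(\bE'\ba_j+\bb_j),
\]
with $\cK_j=\infty$ if the inverse does not exist.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-t})$ for every $t$. We write ``$\xi_n=o(1)$ w.o.p.'' if $|\xi_n|\le\eps$ w.o.p.\ for every $\eps>0$. This implies almost sure convergence.

\subsection{Asymptotic properties of the KOO statistics}
The following conditions are assumed throughout.
\begin{itemize}
\item[(C1)] As $n\to\infty$, $p/n\to c\in(0,1)$ and $k/n\to\alpha\in[0,1)$, with $\alpha+c<1$.
\item[(C2)] $\bX$ has rank $k$ and $\bm\Sigma$ is positive definite. The matrices $\bX,\bm\Theta,\bm\Sigma$ are nonrandom and may depend on $n$ in any way.
\item[(C3)] $\bE$ is the upper left corner of an infinite array of independent copies of a variable $e$ with $\E e=0$ and $\E e^2=1$.
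\end{itemize}
Theorem 2.1 of BCFH states that, if moreover $\E e^4<\infty$, then
\begin{equation}\label{old}
\max_{j\le k}\Big|\frac{\cK_j}{1+\delta_j}-\kappa_n\Big|\to0\quad\text{a.s.}
\end{equation}
To treat the general case, collect the large errors in the $n\times p$ matrix $\bH$ with entries
\[
h_{il}=e_{il}\ind{|e_{il}|>n^{1/4}}-\E\big[e\,\ind{|e|>n^{1/4}}\big],
\]
and define
\[
\cT_j=(\bH'\ba_j+\bb_j)'(N\bI+\bH'\bQ\bH)^{-1}(\bH'\ba_j+\bb_j).
\]

\begin{thm}\label{t:main}
Under {\rm(C1)--(C3)},
\[
\max_{j\le k}\Big|\frac{1+\cK_j}{1+\cT_j}-(1+\kappa_n)\Big|=o(1)\quad\text{w.o.p., and hence almost surely.}
\]
Moreover, $\lambda_{\min}(\bE'\bQ\bE)\ge\eta n$ w.o.p.\ for every $\eta<(\sqrt{1-\alpha}-\sqrt c)^2$.
\end{thm}

If $\bH$ is replaced by $\bO$, then $\cT_j=p\delta_j/N$ and the first assertion becomes \eqref{old}. In general, the spurious statistics are uniformly close to $\kappa_n$ if and only if $\max_{j\notin\bj_*}\cT_j\to0$. The next theorem gives deterministic conditions for the correction to vanish. Let
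\[
A_n=\max_{j\le k}\|\ba_j\|_\infty^2,\qquad B_n=\max_{j\le k}\frac{\|\bb_j\|_\infty^2}{n+\|\bb_j\|^2}.
\]
The conjecture of BCFH concerns designs with $A_n\to0$. We call a sequence \emph{$r$-small} if it is $o(1)$ when $r>2$, and $O(1/\log n)$ when $r=2$. We also use the following condition.
\begin{itemize}
\item[(C4)] For some $\gamma>0$, all principal submatrices $\bQ_{II}$ with $|I|\le\gamma n$ satisfy $\lambda_{\min}(\bQ_{II})\ge\gamma$.
\end{itemize}
Equivalently, after any $\gamma n$ rows of $\bX$ are deleted, its Gram matrix is still at least $\gamma\bX'\bX$.

\begin{thm}\label{t:limit}
Assume {\rm(C1)--(C3)} and let $2\le r\le4$.
\begin{enumerate}
\item[(a)] Suppose that $\E|e|^r<\infty$ and, if $r<4$, that $B_n$ is $r$-small. Then \eqref{old} holds in each of the following cases:
\[
\text{\rm(i)}\ \ A_n=O(n^{1-4/r});\qquad\qquad\text{\rm(ii)}\ \ A_n\text{ is $r$-small and {\rm(C4)} holds}.
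\]
For the maximum over spurious $j$, the condition on $B_n$ is not needed.
\item[(b)] Suppose that $\alpha>0$ and $\E|e|^r=\infty$. Then there are designs with orthonormal columns and $A_n=O(n^{1-4/r})$ such that, for $\bm\Theta=\bO$, $\limsup_n\max_j\cK_j=\infty$ a.s.
\end{enumerate}
\end{thm}

Case (i) with $r=4$ is the theorem of BCFH. We now turn to fluctuations. For a vector $\bv$, put
\[
\omega(y)=\min(y^2,\sqrt n\,|y|),\qquad \Lambda_n(\bv)=\sum_i\E\,\omega(v_i^2e^2).
\]
Let $\mu_n=\E[e^3\ind{|e|\le\sqrt n}]$ and $\bd=N^{-1}(Q_{11},\dots,Q_{nn})'$. Let $\bj$ be a set of $q$ indices, true or spurious, with $q$ fixed.
\begin{itemize}
\item[(C5)] $x^3\P(|e|>x)\to0$ as $x\to\infty$.
\item[(C6)] For $j\in\bj$, $\delta_j=O(1)$ and $\Lambda_n(\ba_j)+\Lambda_n(\bb_j/\sqrt n)\to0$.
\end{itemize}

\begin{thm}\label{t:clt}
Under {\rm(C1)--(C3)}, {\rm(C5)} and {\rm(C6)}, the L\'evy--Prokhorov distance between the law of
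\[
\frac1{\sqrt n}\Big((N-p)\cK_j-p(1+\delta_j)+2\mu_n(\one'\bb_j)(\bd'\ba_j)\Big)_{j\in\bj}
\]
and $N_q(\zero,\bm\Gamma_n)$ tends to zero, where
\[
(\bm\Gamma_n)_{ij}=\frac{2\{Np(\ba_i'\ba_j)^2+2N(\ba_i'\ba_j)(\bb_i'\bb_j)+(\bb_i'\bb_j)^2\}}{n(N-p)}.
\]
\end{thm}

The last theorem shows that the tail assumptions cannot be relaxed.

\begin{thm}\label{t:nec}
Assume {\rm(C1)--(C3)}, $\alpha>0$ and $\bm\theta_1=\zero$. Let $\bX=(\bX_0',\bO)'$, where $\bX_0$ is a $k\times k$ orthogonal matrix with first column $h^{-1/2}(\one_h',\zero')'$, and $1\le h=h_n\le k$.
\begin{enumerate}
\item[(a)] If $\sqrt n(\cK_1-\kappa_n)$ is tight, then $nh\,\P(|e|>C\sqrt h\,n^{1/4})$ is bounded for some $C$.
\item[(b)] If $h=k$, then $\sqrt n(\cK_1-\kappa_n)$ converges to a centered normal law if and only if {\rm(C5)} holds.
\end{enumerate}
\end{thm}

\subsection{Remarks on the theorems}
\begin{remark}\label{r:dct}
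The orthogonal discrete cosine matrix of order $m$ has a constant first column and entries bounded by $\sqrt{2/m}$. Taking it as $\bX_0$ in Theorem \ref{t:nec}(b) gives $A_n=O(1/n)$, the smallest possible order. For this design the CLT fails under $t_3$ errors.
\end{remark}

\begin{remark}
Suppose that $\bX$ is drawn independently of $\bE$, with i.i.d.\ centered nonsingular Gaussian rows. Each $\ba_j$ is uniform on the sphere, so $A_n=O(n^{-1}\log n)$ a.s. Lemma \ref{l:gauss} and a union bound over $I$ give (C4) for all large $n$, a.s. Hence Theorem \ref{t:limit}(a) applies with $r=2$. We do not claim that the rate $1/\log n$ in that case is optimal.
\end{remark}

\begin{remark}
Under (C5), integration of the tail gives
\begin{equation}\label{Lam}
\Lambda_n(\bv)\le Cn^{1/4}\|\bv\|_3^3,
\end{equation}
and $C$ may be replaced by $o(1)$ when $\bv$ is bounded. So (C6) holds if $\delta_j=O(1)$, $\|\ba_j\|_\infty=O(n^{-1/4})$ and $\|\bb_j\|_\infty=O(n^{1/4})$. Suppose now that $\P(|e|>x)\asymp x^{-r}$ with $3<r<4$. Then $\Lambda_n(\ba_1)$ and the quantity in Theorem \ref{t:nec}(a) both have order $n^{1-r/4}h^{1-r/2}$. The CLT holds when this tends to zero, and tightness fails when it is unbounded.
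\end{remark}

\begin{remark}
Since $\Lambda_n(\bv)\le\E e^4\,\|\bv\|_4^4$, Theorem \ref{t:clt} contains Theorem 2.4 of BCFH and removes its assumption $\E e^3=0$. The skewness term can be as large as the fluctuations. Theorem 2.2 of BCFH also covers localized $\ba_j$, which (C6) excludes. Theorem \ref{t:nec}(a) with $h=1$ shows that $\P(|e|>x)=O(x^{-4})$ is unavoidable in that generality.
\end{remark}

\section{Selection criteria based on the KOO statistics}\label{s:sel}
BCFH proposed the rule $\hat\bj_\vartheta=\{j:\cK_j>(1+\vartheta)\kappa_n\}$. Theorem \ref{t:limit} immediately extends its strong consistency to heavy-tailed errors and gives the limit of any such extension.

\begin{corollary}
Under the assumptions of Theorem \ref{t:limit}(a), let $0<\vartheta<\liminf_n\min_{j\in\bj_*}\delta_j$. Then almost surely $\hat\bj_\vartheta=\bj_*$ for all large $n$. In the setting of Theorem \ref{t:limit}(b), for every $\vartheta$, the rule almost surely selects a spurious variable for infinitely many $n$.
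\end{corollary}

\section{A calculation under normality}\label{s:normal}
Fix $\ba\ne\zero$ with $\bQ\ba=\zero$, and $\bb\in\mathbb R^p$. For an $n\times p$ matrix $\bA$, define
\begin{align}
F(\bA)&=\|\ba\|^2+(\bA'\ba+\bb)'(\bA'\bQ\bA)^{-1}(\bA'\ba+\bb),\notag\\
\Phi(\bA)&=\min\big\{N\|\bw\|^2+\|\bA'\bw+\bb\|^2:(\bI-\bQ)\bw=\ba\big\}\label{Phi}\\
&=N\|\ba\|^2+N(\bA'\ba+\bb)'(N\bI+\bA'\bQ\bA)^{-1}(\bA'\ba+\bb).\notag
\end{align}
The last equality is the ridge regression formula. For $(\ba,\bb)=(\ba_j,\bb_j)$ we have $F(\bE)=1+\cK_j$ and $\Phi(\bH)=N(1+\cT_j)$. Both functions are homogeneous of degree two in $(\ba,\bb)$. The triangle inequality in \eqref{Phi} gives
\begin{equation}\label{stab}
\Phi(\bA+\bB)^{1/2}\le(1+\|\bB\|/\sqrt N)\,\Phi(\bA)^{1/2}.
\end{equation}

\begin{lemma}\label{l:normal}
Let $\bG$ be an $n\times p$ standard Gaussian matrix, and let $\bH_1$ be nonrandom with at most $s=s_n=o(n)$ nonzero columns. Then w.o.p., uniformly in $\bQ,\ba,\bb,\bH_1$,
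\[
F(\bG+\bH_1)=(1+o(1))\frac{\Phi(\bH_1)}{N-p},
\]
and the least singular value of $\bQ(\bG+\bH_1)$ is at least $\sqrt N-\sqrt p-o(\sqrt n)$.
\end{lemma}

\begin{proof}
For the second claim, project onto the part of the range of $\bQ$ that is orthogonal to the columns of $\bH_1$. It has dimension at least $N-s$, and Lemma \ref{l:gauss} applies.

For the first claim, assume that $\|\ba\|=1$ and that only the first $s$ columns of $\bH_1$ can be nonzero. Let $\bQ=\bU\bU'$ with $\bU'\bU=\bI_N$. Partition after the $s$th coordinate:
\[
\bU'\bG=(\bG_1,\bG_2),\quad\bU'\bH_1=(\bM,\bO),\quad(\bG+\bH_1)'\ba+\bb=(\by_1',\by_2')',\quad\bb=(\bb_{(1)}',\bb_{(2)}')'.
\]
The four blocks $\bG_1,\bG_2,\by_1,\by_2$ are independent. Put $\bA_1=\bG_1+\bM$ and $\bV=N\bI+\bM'\bM$. By Lemma \ref{l:gauss}, w.o.p.\ $\|\bG_1'\bG_1-N\bI\|=o(n)$, and the projection of $\bG_1$ onto the range of $\bM$ has norm $o(\sqrt n)$. Hence $|\bx'(\bA_1'\bA_1-\bV)\bx|\le o(1)\,\bx'\bV\bx$ for all $\bx$. Also $\|\by_1-\E\by_1\|=o(\sqrt n)$ w.o.p. Thus $\bu=\bA_1(\bA_1'\bA_1)^{-1}\by_1$ satisfies
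\[
1+\|\bu\|^2=(1+o(1))\{1+(\E\by_1)'\bV^{-1}\E\by_1\}\quad\text{w.o.p.}
\]
Let $\bm\Pi$ project onto the orthogonal complement of the range of $\bA_1$. Block inversion gives
\[
F(\bG+\bH_1)=1+\|\bu\|^2+\bz'(\bG_2'\bm\Pi\bG_2)^{-1}\bz,\qquad\bz=\by_2-\bG_2'\bu.
\]
Given $(\bA_1,\by_1)$, the vector $\bz$ is normal with mean $\bb_{(2)}$ and covariance $(1+\|\bu\|^2)\bI$. It is independent of $\bG_2'\bm\Pi\bG_2\sim W_{p-s}(N-s,\bI)$, because $\bm\Pi\bu=\zero$. The last term is therefore $\|\bz\|^2$ divided by an independent $\chi^2(N-p+1)$ variable. By chi-square concentration, w.o.p.
\[
F(\bG+\bH_1)=(1+o(1))\frac{N(1+\|\bu\|^2)+\|\bb_{(2)}\|^2}{N-p}.
\]
Finally, $\Phi(\bH_1)=N\{1+(\E\by_1)'\bV^{-1}\E\by_1\}+\|\bb_{(2)}\|^2$.
\end{proof}

\appendix
\section{Proofs of Theorems \ref{t:main}--\ref{t:nec}}
The proof of Theorem \ref{t:main} rests on theorems of \citet{RV} and \citet{BvH}, stated in Section \ref{s:lem}, and on the standard linearization by Schur complements. Separating large entries from an independent light-tailed matrix is a known device; see \citet{Agg}. The form of $\cT_j$ parallels the equivalents for noncentered matrices in \citet{HLNV}. Without the projection $\bQ$, the limit of the least eigenvalue under a second moment is due to \citet{Tik}.

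The proof of Theorem \ref{t:clt} adds one response at a time, as in Girko's method of perpendiculars. \citet{LPZ} use such a recursion, with delocalization of the projected direction, for Hotelling's statistic under the null hypothesis.

\subsection{Proof of Theorem \ref{t:main}}
\emph{Step 1: the large errors.}
Let $\sigma_n^2=\E[e^2\ind{|e|>n^{1/4}}]$ and $\eps_n=\max(\sigma_n,n^{-1/2})$, so that $\eps_n\to0$. Extend $\bH$ to a square i.i.d.\ matrix and apply Lemma \ref{l:RV} with $\eps=\eps_n$. We obtain sets $I$ of rows and $J$ of columns, each of size $\lceil\eps_nn\rceil$, such that w.o.p.
\begin{equation}\label{dec}
\bH=\bH_1+\bH_2,\qquad\bH_1\text{ vanishes outside }I\times J,\qquad\|\bH_2\|\le C\sqrt{\eps_nn}\,\log\eps_n^{-1}=o(\sqrt n).
\end{equation}
We may assume that each of $I$ and $J$ is uniformly distributed among the sets of its size. To arrange this, permute the rows and columns independently at random, select the sets by a fixed measurable rule, and undo the permutations. The permuted matrix is independent of the permutations, which gives the claim. By \eqref{stab}, $\Phi(\bH_1)=(1+o(1))\Phi(\bH)$ on the event \eqref{dec}, uniformly in $(\ba,\bb)$.

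\emph{Step 2: the small errors.}
Let $z_{il}^0=e_{il}$ if $|e_{il}|\le n^{1/4}$. Otherwise let $z^0_{il}$ be a fresh draw from the law of $e$ given $|e|\le n^{1/4}$. The matrix $\bZ^0$ has i.i.d.\ entries with variance $v_n\to1$, and it is independent of $\bH$. Let $\bD$ have entries $z_{il}^0\ind{|e_{il}|>n^{1/4}}$. These are i.i.d., bounded by $n^{1/4}$, and have variance $o(1)$. With $\bZ=v_n^{-1/2}(\bZ^0-\E\bZ^0)$,
\[
\bE=\bH+\bZ+\bm\Delta,\qquad\bm\Delta=(v_n^{1/2}-1)\bZ-(\bD-\E\bD).
\]
By \eqref{norm} below, $\|\bZ\|\le3\sqrt n$ and $\|\bm\Delta\|=o(\sqrt n)$ w.o.p.

\emph{Step 3: comparison with normal errors.}
Fix $j$, and condition on $\bH$ and on a decomposition satisfying \eqref{dec}. Take for $(\ba,\bb)$ the positive multiple of $(\ba_j,\bb_j)$ for which $\Phi(\bH)=n$. The minimizer $\bw_*$ in \eqref{Phi} then satisfies $\|\bw_*\|\le C$ and $\|\bH'\bw_*+\bb\|\le\sqrt n$. Put $x_0=n/(N-p)$. For an $n\times p$ matrix $\bA$, define
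\[
\bL(\bA)=\begin{pmatrix}\bI_n&n^{-1/2}\bQ\bA\\ n^{-1/2}\bA'\bQ&\bO\end{pmatrix},\quad
\bff(\bA)=\begin{pmatrix}\bQ\bw_*\\ n^{-1/2}(\bA'\bw_*+\bb)\end{pmatrix},\quad
\widehat\bL=\begin{pmatrix}\bL&\bff\\ \bff'&\|\bw_*\|^2-x_0\end{pmatrix}.
\]
Write $\gap(\cdot)$ for the least absolute value of an eigenvalue. If $s$ is the least singular value of $n^{-1/2}\bQ\bA$, then $\gap(\bL)=\min\{1,(\sqrt{1+4s^2}-1)/2\}$. For $s>0$, block inversion gives $\|\bw_*\|^2-\bff'\bL^{-1}\bff=F(\bA)$. Thus $F(\bA)-x_0$ is the Schur complement of $\bL$ in $\widehat\bL$, and
\begin{equation}\label{schur}
\gap(\widehat\bL)\le|F(\bA)-x_0|,\qquad
\frac1{\gap(\widehat\bL)}\le\|\bL^{-1}\|+\frac{1+\|\bL^{-1}\bff\|^2}{|F(\bA)-x_0|}.
\end{equation}

Let $\bG$ be an independent standard Gaussian matrix, and consider in turn
\[
\bA=\bH_1+\bG,\qquad\bH+\bG,\qquad\bH+\bZ,\qquad\bE.
\]
At each change, $\gap(\bL)$ and $\gap(\widehat\bL)$ move by $o(1)$ w.o.p. For the first and last changes this is Weyl's inequality. For the middle one it is \eqref{univ}, since both matrices have the form considered there and $\bw_*$ is fixed by the conditioning.

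By Lemma \ref{l:normal}, the comparison for $\bL$ proves the assertion about $\lambda_{\min}(\bE'\bQ\bE)$. In particular, $\|\bL(\bE)^{-1}\|\le C$ w.o.p. The same lemma gives $F(\bH_1+\bG)=x_0+o(1)$. The first inequality in \eqref{schur} and the comparison for $\widehat\bL$ then give $\gap(\widehat\bL(\bE))=o(1)$ w.o.p. Step 2 gives $\|\bff(\bE)\|\le C$, so the second inequality yields $F(\bE)=x_0+o(1)$ w.o.p. Undoing the scaling,
\[
1+\cK_j=(1+o(1))\frac{N}{N-p}(1+\cT_j)\quad\text{w.o.p.}
\]
All bounds are uniform in $j$ and in the conditioning. A union bound over $j\le k$ completes the proof.\qed

\subsection{Proof of Theorem \ref{t:limit}}
\emph{Part (a).} Write $\Phi(\bA;\ba,\bb)$ to display the vectors. By Theorem \ref{t:main}, it suffices to show that almost surely, uniformly in $j$,
\begin{equation}\label{goal}
\Phi(\bH;\ba_j,\bb_j)=(1+o(1))(N+\|\bb_j\|^2).
\end{equation}

First let $r=4$. Define $\bH^L$ as $\bH$, but with a fixed truncation level $L$. Apply Lemma \ref{l:YBK} to $\bH^L$ and \eqref{norm} to $\bH^L-\bH$. This gives $\limsup\|\bH\|^2/n\le16\,\E[e^2\ind{|e|>L}]$ a.s. Hence $\|\bH\|=o(\sqrt n)$ a.s., and \eqref{goal} follows from \eqref{stab}.

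Now let $r<4$. For a nonrandom $\bv$ with $\|\bv\|\le1$, let $\bv_I$ be its restriction to the set $I$ of \eqref{dec}. Lemma \ref{l:ch} gives
\[
\P(\|\bv_I\|^2\ge x)\le(C\eps_n/x)^{x/\|\bv\|_\infty^2},
\]
and likewise for $J$. Recall that $\eps_n\to0$; when $r>2$, it is bounded by a negative power of $n$. Therefore
\begin{equation}\label{miss}
\|\bv_I\|=o(1)\text{ w.o.p.\ if $\|\bv\|_\infty^2$ is $r$-small, and likewise for }J.
\end{equation}
In particular, $\|(\bb_j)_J\|^2=o(n+\|\bb_j\|^2)$ uniformly in $j$. The vector $\bH_1'\bw$ is supported on $J$, so \eqref{Phi} shows that
\[
\Phi(\bH_1;\ba_j,\bb_j)=\|(\bb_j)_{J^c}\|^2+\big\{\Phi(\bH_1;\ba_j,\zero)^{1/2}+O(\|(\bb_j)_J\|)\big\}^2 .
\]
By \eqref{stab}, this reduces \eqref{goal} to the case $\bb_j=\zero$. There $\Phi\ge N$, so only an upper bound is needed, for either $\bH$ or $\bH_1$.

In case (ii), take $\bw=\ba_j-\bQ_{\cdot I}\bQ_{II}^{-1}(\ba_j)_I$, where $\bQ_{\cdot I}$ consists of the columns of $\bQ$ in $I$. Then $\bw_I=\zero$, so $\bH_1'\bw=\zero$. Also $\|\bw\|^2\le1+\|(\ba_j)_I\|^2/\gamma=1+o(1)$ by \eqref{miss}, as required.

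In case (i), take $\bw=\ba_j$. We must show that $\max_j\|\bH'\ba_j\|^2=o(n)$ a.s. Put $t=n^{1/4}$ and
\[
y_{il}^+=a_{ji}e_{il}\ind{|a_{ji}e_{il}|>t},\qquad y_{il}^-=a_{ji}e_{il}\ind{|a_{ji}e_{il}|\le t<|e_{il}|},\qquad s_l=\sum_i(y_{il}^--\E y_{il}^-).
\]
Then $(\bH'\ba_j)_l=s_l+\sum_iy_{il}^+-\sum_i\E y_{il}^+$, and the last sum is at most $1/t$ in absolute value.

We have $\E s_l^2\le\sigma_n^2$. For $m\ge2$, two applications of Rosenthal's inequality give $\E s_l^{2m}\le C_mt^{2m-2}$ and then $\E|\sum_l(s_l^2-\E s_l^2)|^m\le C_mn^{3m/4}$. Thus $\sum_ls_l^2=o(n)$ w.o.p.

Next, $\sum_i\P(y_{il}^+\ne0)\le n^{-1/2}$. So, with probability $1-O(n^{-2})$, at most seven of the $y_{il}^+$ are nonzero for every pair $(j,l)$. It remains to prove that $V_j=\sum_{i,l}(y_{il}^+)^2$ is $o(n)$ a.s., uniformly in $j$.

If $r=2$, then $V_j\le Cn^{-1}\sum_{i,l\le n}e_{il}^2\ind{|e_{il}|>t}=o(n)$ by the strong law. If $r>2$, fix $x,\eta>0$. By Borel--Cantelli, $\max_{i,l\le n}|e_{il}|\le\eta n^{2/r}$ eventually a.s. Discarding entries above this level makes each summand of $V_j$ at most $C\eta^2n$, while $\E V_j\le Cnt^{2-r}$. By Lemma \ref{l:ch}, the resulting sum exceeds $xn$ with probability at most $(Ct^{2-r}/x)^{x/(C\eta^2)}$. This is $O(n^{-3})$ for small $\eta$. A union bound and Borel--Cantelli finish part (a).

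\emph{Part (b).} Here $r>2$ by (C3). Let $m=\lceil n^{4/r-1}\rceil=o(k)$ and $\bX=(\bX_0',\bO)'$. Take $\bX_0$ block diagonal, with cosine blocks (Remark \ref{r:dct}) of orders between $m$ and $2m$. Then $\ba_j=\bx_j$ and $A_n\le2/m$. For $i\le k$, Parseval's identity in the block containing $i$ gives some $j$ with $(\ba_j'\be_l)^2\ge e_{il}^2/(2m)$. Also $\cK_j\ge(\ba_j'\be_l)^2/\be_l'\bQ\be_l$ by Cauchy--Schwarz.

Fix $M>0$. For $n=2^s$, let $\mathcal B_s$ be the event that
\[
|e_{il}|>Mn^{2/r}\ \text{ and }\ \be_l'\bQ\be_l\le2n\qquad\text{for some }i\le k_n,\ \ p_{n/2}<l\le p_n .
\]
On $\mathcal B_s$ we have $\max_j\cK_j\ge M^2/8$. For large $s$ these events involve disjoint columns, so they are independent. The variable $\be_l'\bQ\be_l$ is independent of the first $k$ rows, and it is at most $2n$ with probability at least $1/2$. Hence
\[
\P(\mathcal B_s)\ge C^{-1}\min\{1,\,4^s\P(|e|^r>M^r4^s)\}.
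\]
The sum over $s$ diverges because $\E|e|^r=\infty$. So infinitely many $\mathcal B_s$ occur a.s., for every $M$.\qed

\subsection{Proof of Theorem \ref{t:clt}}
Fix $0<\eta<\min\{1/2,(\sqrt{1-\alpha}-\sqrt c)^2\}$. By Theorem \ref{t:main}, the event $\cG=\{\lambda_{\min}(\bE'\bQ\bE)\ge\eta n\}$ holds w.o.p. We begin with estimates for a single column $\be$ of $\bE$.

\begin{lemma}\label{l:col}
Assume {\rm(C5)} and fix $R$. Let $\bS$ be a projection of rank $m\ge N-p$, and let $\|\bw\|\le R$. Put $g=\bw'\be$ and $\rho=1/\max(\be'\bS\be/m,\eta)$. Then, uniformly in $\bS$ and $\bw$,
\begin{gather}
\E(1+g^2)(\rho-1)^2+|\E(\rho-1)|+|\E g^2(\rho-1)|=o(n^{-1/2}),\label{c1}\\
\E g(\rho-1)=-\mu_nm^{-1}\textstyle\sum_iw_iS_{ii}+o(n^{-1/2}).\label{c2}
\end{gather}
Suppose also that $\bS\bw=\zero$ and $|b|\le R\sqrt n$. Let $\bB$ be nonnegative definite with $\|\bB\|\le R$ and $\tr\bB\le R\sqrt n$. Then $\br=\rho(g+b)\bS\be/m$ satisfies
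\begin{equation}\label{c3}
\|\E\br\|=o(n^{-5/4})(1+|b|),\quad\E\br'\bB\br\le Cn^{-3/2}(1+b^2),\quad\E\|\br\|_{8/3}^{8/3}\le Cn^{-4/3}(1+b^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega=\{\|\be\|_\infty\le\sqrt n\}$. A union bound and independence give
\begin{equation}\label{bad}
\E[(1+g^2);\Omega^c]\le Cn\P(|e|>\sqrt n)+C\E[e^2\ind{|e|>\sqrt n}]=o(n^{-1/2}).
\end{equation}
Conditionally on $\Omega$, write $\be=\nu\one+\sigma\bz$, where $\bz$ has i.i.d.\ standardized entries. By (C5),
\[
\nu=o(n^{-1}),\quad\sigma=1+o(n^{-1/2}),\quad\E z_1^3=\mu_n+o(1),\quad\E z_1^4=o(n^{1/2}),\quad\E z_1^6=o(n^{3/2}).
\]
The function $x\mapsto1/\max(x^2,\eta)$ is bounded, and it is Lipschitz both in $x$ and in $\log x$. So replacing $\be$ by $\bz$ changes $\rho$ by $o(n^{-1/2})$ and $g$ by $o(n^{-1/2})(1+|g|)$. It is therefore enough to prove \eqref{c1} and \eqref{c2} with $\bz$ in place of $\be$.

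Let $\xi=\bz'\bS\bz/m-1$. Then $|\rho-1|\le C|\xi|$ and $|\rho-1+\xi|\le C\xi^2$. Direct expansion gives
\[
\E\xi=0,\qquad\E g\xi=m^{-1}\E z_1^3\textstyle\sum_iw_iS_{ii},\qquad|\E g^2\xi|+\E\xi^2\le Cn^{-1}\E z_1^4=o(n^{-1/2}).
\]
It remains to show that $\E g^2\xi^2=o(n^{-1/2})$. Split $\xi=\xi_d+\xi_o$, where $m\xi_d=\sum_iS_{ii}(z_i^2-1)$ and $m\xi_o=\bz'\bS_o\bz$. Here $\bS_o$ is the off-diagonal part of $\bS$, and $\|\bS_o\|\le1$. Expansion gives
\[
\E g^2\xi_d^2\le Cn^{-2}(n\E z_1^4+\E z_1^6)=o(n^{-1/2}).
\]
Decoupling with an independent copy $\tilde\bz$ gives
\[
\E(m\xi_o)^4\le C\E\big(\|\bS_o\tilde\bz\|^4+\E z_1^4\,\|\bS_o\tilde\bz\|_4^4\big)\le C\{n^2+n(\E z_1^4)^2\}\le Cn^2.
\]
Since $\E g^4=O(n^{1/2})$, Cauchy--Schwarz yields $\E g^2\xi_o^2=O(n^{-3/4})$. This proves \eqref{c1} and \eqref{c2}.

Now return to $\be$. As $\E(g+b)\bS\be=\bS\bw=\zero$, every unit vector $\bx$ satisfies
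\[
m|\E\bx'\br|=|\E(\rho-1)(g+b)\bx'\bS\be|\le\{\E(\rho-1)^2(g+b)^2\}^{1/2}.
\]
With \eqref{c1}, this gives the first bound in \eqref{c3}.

For the second bound, $\|\br\|^2\le C(g+b)^2/n$ and \eqref{bad} handle $\Omega^c$. On $\Omega$,
\[
\br'\bB\br\le Cn^{-2}\{1+b^2+(\bw'\bz)^2\}(1+\bz'\bS\bB\bS\bz).
\]
The mean of the right side is at most $Cn^{-2}(1+b^2)(1+\tr\bB+\|\bB\|\E z_1^4)$.

For the third bound, use $\|\br\|_{8/3}\le Cn^{-1/2}|g|+Cn^{-1}|b|\,\|\bS\be\|_{8/3}$ together with Rosenthal's bound $\E|\bx'\be|^{8/3}\le C\|\bx\|^{8/3}$.
\end{proof}

\emph{Step 1: a recursion.}
Let $\E_l$ denote expectation given $\be_1,\dots,\be_l$, and put $m_l=N-l+1$. Set $\bS_0=\bQ$. Let $\bS_l$ project onto an $(N-l)$-dimensional subspace of the range of $\bS_{l-1}$ orthogonal to $\be_l$, chosen measurably if it is not unique. Put $\rho_l=1/\max(\be_l'\bS_{l-1}\be_l/m_l,\eta)$. For $j\in\bj$, suppressing the index $j$, let $b_l$ be the $l$th coordinate of $\bb$ and define
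\[
\bw_0=\ba,\qquad g_l=\bw_{l-1}'\be_l,\qquad\zeta_l=g_l+b_l,\qquad\br_l=\rho_l\zeta_l\bS_{l-1}\be_l/m_l,\qquad\bw_l=\bw_{l-1}-\br_l .
\]
By induction $\bS_l\bw_l=\zero$. Hence $\|\bw_l\|^2-\|\bw_{l-1}\|^2=\|\br_l\|^2\le\rho_l\zeta_l^2/m_l$.

On $\cG$, $\be_l'\bS_{l-1}\be_l$ is the squared distance of $\bQ\be_l$ from the span of its predecessors, and it is at least $\eta n$. So the last inequality is then an equality. Also $\bE'\bw_p=-\bb$, and $\bw_p-\ba$ lies in the range of $\bQ\bE$. It follows that $\|\bw_p\|^2=1+\cK$. Telescoping gives, on $\cG$,
\begin{equation}\label{tel}
m_l\|\bw_l\|^2-m_0\|\ba\|^2-\sum_{s\le l}b_s^2=\sum_{s\le l}(\rho_s\zeta_s^2-\E_{s-1}\zeta_s^2).
\end{equation}

Since $\E\|\bw_l\|^2\le(1+C/n)\E\|\bw_{l-1}\|^2+Cb_l^2/n$, we have $\E\|\bw_p\|^2\le C$. Let
\[
\chi_l=\ind{\|\bw_{j,l-1}\|\le R\text{ for all }j\in\bj}.
\]
This is predictable and nonincreasing in $l$, and $\P(\chi_p=0)\le C/R^2$. Thus it suffices to prove each convergence in probability below on $\{\chi_p=1\}$, for every large fixed $R$. From now on constants may depend on $R$. We often use $\sum_l(1+b_l^2)=O(n)$ and $\max_lb_l^2=o(n)$, which follow from (C6).

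\emph{Step 2: the vectors $\bw_l$ stay delocalized.}
Let $\bu_l=-\sum_{s\le l}\chi_s\br_s$. When $\chi_l=1$, we have $\bu_{l-1}=\bw_{l-1}-\ba=\bQ\bw_{l-1}$, so $\|\bu_{l-1}\|\le R$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=\min(|y|,1)$. Then $|\psi'(y)|\le|y|$ and
\[
\psi(y+x)\le\psi(y)+\psi'(y)x+|y|x^2+|x|^{8/3}.
\]
Sum this over coordinates, and apply \eqref{c3} conditionally, with $\bB$ the diagonal matrix of absolute coordinates of $\bu_{l-1}$. Uniformly in $l$,
\[
\E\sum_i\psi(u_{l,i})\le\sum_{s\le p}(1+b_s^2)\{o(n^{-5/4})+Cn^{-3/2}+Cn^{-4/3}\}=o(n^{-1/4}).
\]
We have $|y|^3\le C\psi(y)$ for $|y|\le R$, and $\Lambda_n(\ba+\bu)\le16\{\Lambda_n(\ba)+\Lambda_n(\bu)\}$. Hence \eqref{Lam} and (C6) give
\begin{equation}\label{deloc}
\max_l\E\chi_l\lambda_l\to0,\qquad\text{where }\lambda_l=\sum_{j\in\bj}\Lambda_n(\bw_{j,l-1}).
\end{equation}
For a nonrandom unit vector $\bx$, split $\bx'\bu_l$ into its predictable and martingale parts. Then \eqref{c3} with $\bB=\bx\bx'$ gives
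\begin{equation}\label{iso}
\E|\bx'\bu_l|\le Cn^{-1/4}.
\end{equation}

\emph{Step 3: first-order behavior.}
Write
\[
\rho_s\zeta_s^2-\E_{s-1}\zeta_s^2=(\rho_s-1)\zeta_s^2+(g_s^2-\E_{s-1}g_s^2)+2b_sg_s .
\]
When $\chi_s=1$, the first term has conditional absolute mean $o(n^{-1/4})(1+b_s^2)$, by \eqref{c1} and Cauchy--Schwarz. The second is a martingale difference with bounded moment of order $4/3$. The third is a martingale difference with variance at most $Cb_s^2$. The von Bahr--Esseen and Doob inequalities give
\begin{equation}\label{lln}
\E\max_l\Big|\sum_{s\le l}\chi_s(\rho_s\zeta_s^2-\E_{s-1}\zeta_s^2)\Big|\le Cn^{3/4}.
\end{equation}
The recursion is linear in $(\ba,\bb)$, so \eqref{tel} and \eqref{lln} also apply to $(\ba_i\pm\ba_j,\bb_i\pm\bb_j)$. By polarization,
\begin{equation}\label{ip}
\max_l|\bw_{i,l}'\bw_{j,l}-\pi_l/m_l|=o_p(1),\qquad\pi_l=m_0\ba_i'\ba_j+\sum_{s\le l}b_{is}b_{js}.
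\end{equation}

\emph{Step 4: the bias.}
Let $\bd_l$ be the diagonal of $\bS_{l-1}/m_l$, so that $\bd_1=\bd$. By \eqref{c1} and \eqref{c2},
\[
\sum_l\E_{l-1}(\rho_l-1)\zeta_l^2=-2\mu_n\sum_lb_l\bw_{l-1}'\bd_l+o_p(\sqrt n).
\]
On $\cG$ we have
\[
d_{l+1,i}-d_{l,i}=-\frac{\rho_l(\bS_{l-1}\be_l)_i^2-\E_{l-1}(\bS_{l-1}\be_l)_i^2}{m_lm_{l+1}}.
\]
Repeat the argument for \eqref{lln}, with $b_l=0$ and the $i$th column of $\bS_{l-1}$ in place of $\bw_{l-1}$. It gives $\E[|d_{l,i}-d_{1,i}|;\cG]\le Cn^{-5/4}$. Since $|d_{l,i}|\le C/n$, we obtain $\E[\|\bd_l-\bd\|^2;\cG]\le Cn^{-5/4}$. Together with \eqref{iso} and $\|\bd\|\le Cn^{-1/2}$, this shows that
\[
\sum_lb_l(\bw_{l-1}'\bd_l-\ba'\bd)=O_p(n^{3/8}).
\]
Finally $\mu_n=O(\log n)$ by (C5), so
\begin{equation}\label{bias}
\sum_l\E_{l-1}(\rho_l-1)\zeta_l^2=-2\mu_n(\one'\bb)(\bd'\ba)+o_p(\sqrt n).
\end{equation}

\emph{Step 5: truncation of the martingale.}
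For any adapted integrable sequence $Y_l$,
\begin{equation}\label{om}
\E\,\omega\Big(\sum_l(Y_l-\E_{l-1}Y_l)\Big)\le8\sum_l\E\,\omega(Y_l).
\end{equation}
To see this, split $Y_l$ at $|Y_l|=\sqrt n$ and use $\omega(x+y)\le4x^2+4\sqrt n|y|$. In particular, the sum on the left is $o_p(\sqrt n)$ if the right side is $o(n)$.

Work conditionally on the past, with $\chi_l=1$, and drop the index $l$. Write $g=\sum_iy_i$ with $y_i=w_ie_i$. Let $\hat g$ be the centered sum of the $y_i\ind{|y_i|\le n^{1/4}}$, and put $\check g=g-\hat g$ and $\hat\zeta=\hat g+b$. For $L\ge1$,
\begin{equation}\label{ui}
\sqrt n\,\E\check g^2\le\lambda,\qquad\E\hat g^4\le C(1+\lambda),\qquad\E[\hat g^4\ind{|\hat g|>L}]\le C(L^{-2}+\lambda).
\end{equation}
For the last bound, split the $y_i$ once more at level $1$. The centered lower sum has a bounded sixth moment, and the centered upper sum has fourth moment at most $C\lambda$. Now
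\[
\rho\zeta^2-\hat\zeta^2=\check g^2+2\hat g\check g+2b\check g+(\rho-1)g^2+2b(\rho-1)g+b^2(\rho-1).
\]
By \eqref{ui} and \eqref{c1}, the six terms satisfy
\begin{align*}
\E\omega(\check g^2)+\E\omega(b\check g)&\le(1+b^2)\lambda,\\
\E\omega(\hat g\check g)&\le\sqrt n\,\E\check g^2+n^{1/4}\E\hat g^2|\check g|\le C(\lambda+\lambda^{1/2}),\\
\E\omega((\rho-1)g^2)&\le C\lambda+C\E(\rho-1)^2\hat g^4\le C(\lambda+L^{-2})+L^4o(1),\\
\E\omega(b(\rho-1)g)&\le b^2o(1),\\
\E\omega(b^2(\rho-1))&\le Cb^4/n+Cn\,\E\omega(b^2e^2/n).
\end{align*}
The second line distinguishes whether $|\hat g|\le n^{1/4}$. The last line uses $|\rho-1|\le C|\be'\bS\be/m-1|$. The off-diagonal part of this form has variance $O(1/n)$, and \eqref{om} applies to its diagonal part.

Multiply these bounds by $\chi_l$, take expectations and sum over $l$. By \eqref{deloc} and (C6), and on letting $L\to\infty$ after $n$, the total is $o(n)$. Combine \eqref{tel} for $l=p$ with \eqref{bias} and \eqref{om}. Since $\cK_j=O_p(1)$, we get
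\begin{equation}\label{rep}
(N-p)\cK_j-p(1+\delta_j)+2\mu_n(\one'\bb_j)(\bd'\ba_j)=\sum_l(\hat\zeta_{jl}^2-\E_{l-1}\hat\zeta_{jl}^2)+o_p(\sqrt n).
\end{equation}

\emph{Step 6: asymptotic normality.}
Fix $\eps>0$ and $L\ge1$, and let $\chi_l=1$. For large $n$, a summand in \eqref{rep} can exceed $\eps\sqrt n$ in absolute value only if $|\hat g_{jl}|>L$. By \eqref{ui}, its contribution to the conditional Lindeberg sum is at most $Cn^{-1}(1+b_{jl}^2)(L^{-2}+\lambda_l)$. So \eqref{deloc} gives the Lindeberg condition for each $j$, and hence for linear combinations.

Joint cumulants add over independent coordinates. Thus those of the $\hat g_{jl}$ of orders three and four are $O(\lambda_l^{1/2})$ and $O(\lambda_l)$. Put $f_l=\bw_{i,l}'\bw_{j,l}$ and $\beta_l=b_{il}b_{jl}$. Then $\E_{l-1}\hat g_{il}\hat g_{jl}=f_{l-1}+O(\lambda_l^{1/2})$, and therefore
\[
\operatorname{Cov}_{l-1}(\hat\zeta_{il}^2,\hat\zeta_{jl}^2)=2f_{l-1}^2+4\beta_lf_{l-1}+O\big((1+b_{il}^2+b_{jl}^2)(\lambda_l+\lambda_l^{1/2})\big).
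\]
By \eqref{ip} we may replace $f_{l-1}$ by $\pi_{l-1}/m_{l-1}$. Moreover,
\[
\frac{\pi_l^2}{m_l}-\frac{\pi_{l-1}^2}{m_{l-1}}=\Big(\frac{\pi_{l-1}}{m_{l-1}}\Big)^2+2\beta_l\frac{\pi_{l-1}}{m_{l-1}}+O\Big(\frac{1+\beta_l^2}n\Big),
\]
and $\sum_l\beta_l^2=o(n^2)$. The sum of the conditional covariances, divided by $n$, is thus
\[
\frac2n\Big(\frac{\pi_p^2}{m_p}-\frac{\pi_0^2}{m_0}\Big)+o_p(1)=(\bm\Gamma_n)_{ij}+o_p(1).
\]
The matrices $\bm\Gamma_n$ are bounded. Along any subsequence on which they converge, Lemma \ref{l:mclt} and the Cram\'er--Wold device give the asserted normal limit.\qed

\subsection{Proof of Theorem \ref{t:nec}}
The vector $\bv=\bE'\ba_1$ has i.i.d.\ standardized entries and depends on the first $k$ rows of $\bE$. The matrix $\bW=\bE'\bQ\bE$ depends on the other rows. Keep $\eta$ and $\cG$ from the preceding proof. Let $\bM=f(\bW)$ with $f(x)=1/\max(x,\eta n)$, and let $\widetilde\cK=\bv'\bM\bv$. Then $\widetilde\cK=\cK_1$ on $\cG$, and
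\begin{equation}\label{off}
\E\Big(\sum_{l\ne l'}M_{ll'}v_lv_{l'}\Big)^2\le2\E\tr\bM^2\le C/n.
\end{equation}

\emph{Part (a).} Let $\tilde\bv$ be a copy of $\bv$ independent of $\bE$. By the assumption and \eqref{off}, the sum of the variables $Y_l=\sqrt nM_{ll}(v_l^2-\tilde v_l^2)$ is tight. Given $\bW$, they are independent and symmetric. L\'evy's inequality therefore gives $\P(\max_l|Y_l|>x)\le1/4$ for some fixed $x$ and all large $n$.

On $\cG$ we have $M_{ll}\ge1/W_{ll}$, and the $W_{ll}$ are i.i.d.\ with mean $N$. So, with probability tending to one, $M_{ll}\ge1/(4n)$ for at least $p/2$ indices. It follows that $\P(|v_1^2-\tilde v_1^2|>4x\sqrt n)=O(1/n)$. Since $\P(\tilde v_1^2\le2)\ge1/2$, we get $\P(|v_1|>Cn^{1/4})=O(1/n)$.

Apply L\'evy's inequality again, now to $v_1-\tilde v_1=h^{-1/2}\sum_{i\le h}(e_{i1}-\tilde e_{i1})$. It gives
\[
\P\Big(\max_{i\le h}|e_{i1}-\tilde e_{i1}|>2C\sqrt h\,n^{1/4}\Big)=O(1/n).
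\]
Independence and $\P(|e|\le2)\ge3/4$ now yield (a).

\emph{Part (b).} Sufficiency follows from Theorem \ref{t:clt} and \eqref{Lam}. Conversely, assume convergence to a centered normal law. Part (a) gives $\P(|e|>x)=O(x^{-8/3})$. We claim that $\sqrt n(\widetilde\cK-\E\widetilde\cK)$ is bounded in $L^{5/4}$. Write
\[
\widetilde\cK=\tr\bM+\sum_{l\ne l'}M_{ll'}v_lv_{l'}+\frac1k\sum_lM_{ll}\sum_{\substack{i,i'\le k\\ i\ne i'}}e_{il}e_{i'l}+\frac1k\sum_lM_{ll}\sum_{i\le k}(e_{il}^2-1).
\]
Replacing one row of $\bE$ changes $\tr\bM$ by at most $2/(\eta n)$, by interlacing. So $\tr\bM$ has variance $O(1/n)$ by the Efron--Stein inequality. The second and third terms are centered and also have variance $O(1/n)$.

Multiply the fourth term by $\sqrt n$, and split it at $|e_{il}|=n^{3/4}$ into two centered parts. The lower part has variance at most $Cn^{-1}\E[e^4\ind{|e|\le n^{3/4}}]=O(1)$. By the von Bahr--Esseen inequality, the upper part has absolute moment of order $5/4$ at most
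\[
Cn^{1/8}\E[|e|^{5/2}\ind{|e|>n^{3/4}}]=O(1).
\]
This proves the claim. By tightness, $\sqrt n(\E\widetilde\cK-\kappa_n)$ is bounded. Hence $\sqrt n(\widetilde\cK-\kappa_n)$ is uniformly integrable, and $\E\widetilde\cK=\kappa_n+o(n^{-1/2})$.

We now compute this mean in another way. Let $\bS=\bS_{p-1}$, $m=m_p$ and $\rho=\rho_p$ be as in Step 1 of the preceding proof; their definitions do not use (C5). On $\cG$ we have $M_{pp}=\rho/m$. By exchangeability of the columns,
\[
\E\widetilde\cK=p\,\E M_{pp}=\kappa_n\E\rho+O(1/n).
\]
Thus $\E\rho-1=o(n^{-1/2})$. The variable $\xi=\be_p'\bS\be_p/m-1$ is centered, and $\rho-1+\xi\ge\frac12\ind{\xi\ge1}$. Therefore $\P(\xi\ge1)=o(n^{-1/2})$.

Condition on $\bS$. At least $m/2$ indices $i$ have $S_{ii}\ge m/(2n)$. For each of them, consider the event that $|e_{ip}|>C\sqrt n$ and $\sum_{i'\ne i}e_{i'p}^2\le2n$. It has probability at least $\P(|e|>C\sqrt n)/2$. For large $C$ these events are disjoint, and each implies $\|\bS\be_p\|\ge\sqrt{2m}$, that is, $\xi\ge1$. Hence $n\P(|e|>C\sqrt n)=o(n^{-1/2})$, which is (C5).\qed

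\subsection{Some useful lemmas}\label{s:lem}
\begin{lemma}[Theorem 1.1 of \citealp{RV}]\label{l:RV}
Let an $n\times n$ matrix have i.i.d.\ centered entries of variance $\sigma^2$, and let $0<\eps\le1/6$. With probability at least $1-7\exp(-\eps n/12)$, setting some $\eps n\times\eps n$ submatrix to zero leaves a matrix of norm at most $C\sigma\sqrt{n/\eps}\,\log\eps^{-1}$. The constant $C$ is absolute.
\end{lemma}

\begin{lemma}[Spectrum universality; Section 2.2 of \citealp{BvH}]\label{l:BvH}
Let $\bL=\bL_0+\sum_i\bL_i$ be a symmetric matrix of order $d$. Here $\bL_0$ is nonrandom, and the $\bL_i$ are independent, symmetric and centered, with $\|\bL_i\|\le R$. Put
\[
\sigma^2=\|\E(\bL-\bL_0)^2\|,\qquad\sigma_*^2=\sup_{\|\bx\|=\|\by\|=1}\E|\langle\bx,(\bL-\bL_0)\by\rangle|^2.
\]
Let $\bL^G$ be Gaussian with the same mean and covariance as $\bL$. For $t\ge0$, with probability at least $1-d\exp(-t)$, the Hausdorff distance between their spectra is at most $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$. The constant $C$ is absolute.
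\end{lemma}

We use this for $\bL=\bL_0+n^{-1/2}(\bB_1\bZ\bB_2+\bB_2'\bZ'\bB_1')$ with $d\le3n$ and nonrandom $\bB_1,\bB_2$ of bounded norm. The $n\times p$ matrix $\bZ$ has i.i.d.\ centered entries of variance $v\le1$, bounded by $3n^{1/4}$. Then $\sigma\le C$, $\sigma_*\le Cn^{-1/2}$ and $R\le Cn^{-1/4}$. Taking $t=n^{1/10}$ gives, uniformly in $\bL_0$,
\begin{equation}\label{univ}
\text{the spectra of $\bL$ and $\bL^G$ are at Hausdorff distance $o(1)$ w.o.p.}
\end{equation}
Applied to the symmetric dilation of $\bZ$, this and Lemma \ref{l:gauss} give
\begin{equation}\label{norm}
\|\bZ\|\le(2\sqrt v+o(1))\sqrt n\quad\text{w.o.p.}
\end{equation}

\begin{lemma}[\citealp{DS}]\label{l:gauss}
For $m\ge s$, the singular values of an $m\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt m$ with probability at least $1-2\exp(-t^2/2)$.
\end{lemma}

\begin{lemma}[\citealp{YBK}]\label{l:YBK}
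Under {\rm(C1)}, {\rm(C3)} and $\E e^4<\infty$, $\|\bE\|/\sqrt n\to1+\sqrt c$ a.s.
\end{lemma}

\begin{lemma}[Chernoff's bound; Theorem 4 of \citealp{Hoe}]\label{l:ch}
Let $Y_i\in[0,L]$ be independent, or sampled without replacement from a finite population, and let $\sum_i\E Y_i\le\mu$. Then $\P(\sum_iY_i\ge x)\le(3\mu/x)^{x/L}$ for $x>0$.
\end{lemma}

\begin{lemma}[Corollary 3.1 of \citealp{HH}]\label{l:mclt}
Let $Y_{nl}$ be a square integrable martingale difference array. Suppose that, in probability, $\sum_l\E_{l-1}Y_{nl}^2$ tends to a constant $\sigma^2$ and $\sum_l\E_{l-1}[Y_{nl}^2\ind{|Y_{nl}|>\eps}]\to0$ for every $\eps>0$. Then $\sum_lY_{nl}$ converges in law to $N(0,\sigma^2)$.
\end{lemma}

\end{document}
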